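# The Trade-off between Cost Regret and Variational Regret in Stochastic Aggregative Games over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Players who learn an aggregative game from noisy gradients can be judged by their cost regret, measured against the best fixed strategy, and by the variational regret, which adds up the equilibrium gaps of the profiles played. We determine exactly which pairs of growth rates $(K^a,K^b)$ can be guaranteed together, uniformly in the dimension. For smooth monotone games the region is $a\ge 1/2$, $b\ge 3/5$, $3a+2b\ge3$. For games with a smooth convex potential it is $a\ge1/2$, $b\ge5/9$, $5a+4b\ge5$. The two regrets therefore conflict: the optimal cost regret $O(\sqrt K)$ forces a variational regret of order $K^{3/4}$ and $K^{5/8}$, respectively. A distributed algorithm over time-varying networks attains every point of both regions, with no logarithmic loss. The lower bounds hold for all randomized schemes, even centralized ones, whose estimates of the aggregate have cumulative error $O(K^b)$.

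**Key Words:** Aggregative Games, Distributed Learning, Variational Regret, Minimax Lower Bounds

## 1 Introduction

Aggregative games model markets and networked systems in which each participant is affected by the others only through a sum, such as the total supply of a good. When nobody observes this sum, the players can estimate it by averaging over a communication graph and respond to their estimates [2–4]. If learning takes place during play, every intermediate strategy has a price, so performance should be measured cumulatively.

Lei, Yi and Li [1] study two such measures for distributed mirror descent. The *cost regret* expresses the interest of one player. The *variational regret* measures how far the whole network stays from equilibrium. Their Corollary 1 states that both are $O(\sqrt K)$ after $K$ rounds. However, their proof of the second bound uses one comparison point for all rounds, while the definition allows a new one in each round, and the bound is false as stated (Example 2 below). This raises the question of which pairs of bounds any algorithm can attain, and in particular whether the two regrets can be minimized together.

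With exact gradients, Cai and Zheng [5] obtain optimal regret and an optimal last-iterate rate simultaneously in smooth monotone games. With noisy gradients, Abe et al. [6] prove a gap bound $\tilde O(K^{-1/7})$. Kim and Alacaoglu [7] give a faster anytime bound together with regret $O(K^{3/4})$, and they note that this regret is suboptimal. Recursive regularization computes one point with a small gradient from a nearly optimal number of samples [8–10], and [11] treats strong solutions of stochastic variational inequalities. These complexity bounds do not charge for the gaps of the queried points. Last-iterate lower bounds are known for a restricted class of methods with exact gradients [12] and for uncoupled learning with bandit feedback [13]. In bandit problems, cumulative regret conflicts with the quality of a final recommendation [14]. We know of no earlier trade-off between the two regrets of [1].

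Our contributions are as follows.

1) We give a distributed algorithm with one parameter that exchanges cost regret for variational regret. The network affects only lower-order terms.
2) We prove matching lower bounds. Under noise, no scheme is optimal for both regrets, in contrast with [5].
3) We obtain the exact achievable regions for monotone games and for convex potential games. The second class contains Nash–Cournot games and, with one active player, smooth stochastic convex optimization.

The algorithm combines recursive regularization [8–10] with optimistic gradient steps [15, 16] or accelerated steps [17, 18]. The lower bounds start from the chain constructions of [17, 19] and the probabilistic revelation of coordinates in [20]. We modify the chains so that the signal from each new coordinate saturates, while an unfinished chain still forces a large cost regret.

Section 2 states the problem, and Section 3 gives the algorithm and the results. The proofs are in Section 4, followed by two examples in Section 5 and conclusions in Section 6.

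**Notations:** Norms are Euclidean, $\Pi$ is the projection onto the joint strategy set, $e_j$ is a coordinate vector, and $\mathbf 1$ is the all-ones vector. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 2 Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i$ in a compact convex set $X_i\subset\mathbb R^{m_i}$ and pays $J_i(x)=f_i(x_i,\sigma(x))$, where $\sigma(x)=\sum_jh_j(x_j)\in\mathbb R^m$. Put $X=\prod_iX_i$ and
$$F_i(x_i,z)=\nabla_{x_i}f_i(x_i,z)+\nabla h_i(x_i)\nabla_zf_i(x_i,z),\qquad \phi_i(x)=F_i(x_i,\sigma(x)).$$
Thus $\phi=(\phi_i)_i$ is the pseudogradient. The gap function is $G(x)=\max_{y\in X}\langle\phi(x),x-y\rangle$.

In round $k$, player $i$ plays $x_{i,k}$ and may draw one noisy sample of $F_i(x_{i,k},z_{i,k})$, where $z_{i,k}$ is its estimate of the aggregate. A *scheme* is any randomized rule for making these choices. It knows the sets $X_i$, the maps $h_i$, the noise level and the horizon, and it learns about the costs only from past samples.

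The **cost regret** and the **variational regret** are
$$R_{i,K}=\max_{y_i\in X_i}\sum_{k=1}^K\big[J_i(x_k)-J_i(y_i,x_{-i,k})\big],\qquad \mathrm{VR}_K=\sum_{k=1}^KG(x_k).$$
We evaluate the cost regret at the true aggregate, whereas [1] uses the estimates. We also need the linearized regret and the tracking error,
$$\mathrm{LR}_K=\max_{y\in X}\sum_{k=1}^K\langle\phi(x_k),x_k-y\rangle,\qquad \mathrm{TE}_K=\sum_{(i,k)}\|z_{i,k}-\sigma(x_k)\|,$$
where the last sum runs over the samples drawn. In the usual feedback model, gradients are sampled at the profile played and $\mathrm{TE}_K=0$.

### 2.2 Assumptions

**Assumption 1.** *The communication matrices $W_k$ are doubly stochastic with positive diagonals, and their positive entries are at least $\mu>0$. The union of any $B$ consecutive communication graphs is strongly connected.*

**Lemma 1** ([21, Proposition 1]). *There are $\theta>0$ and $\beta\in(0,1)$, depending only on $N,\mu,B$, such that $|[W_k\cdots W_l]_{ij}-1/N|\le\theta\beta^{k-l}$ for all $i,j$ and $k\ge l$.*

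**Assumption 2.** *(a) The functions $f_i,h_i$ are continuously differentiable, and $J_i$ is convex in $x_i$.*

*(b) $\operatorname{diam}X\le1$ and $\sum_i\max_{X_i}\|h_i\|\le1$.*

*(c) On $X$, the map $\phi$ is 1-Lipschitz and $\|\phi\|\le1$. Each $F_i(x_i,\cdot)$ is 1-Lipschitz on $\{\|z\|\le N\}$.*

The constants equal one after rescaling the strategies, the aggregate and the costs. By convexity,
$$R_{i,K}\le \mathrm{VR}_K,\qquad \textstyle\sum_iR_{i,K}\le\mathrm{LR}_K\le\mathrm{VR}_K.\tag{1}$$

**Assumption 3.** *Samples use independent randomness. A sample of $F_i(x_i,z)$ is unbiased and has mean squared error at most $\nu_i^2$, where $\sum_i\nu_i^2\le\nu^2$ and $\nu>0$.*

As in [6], a sample need not be the gradient of a random cost function.

Among the games and oracles satisfying Assumptions 2 and 3, let $\mathcal C_1$ consist of those with monotone $\phi$. Let $\mathcal C_2\subset\mathcal C_1$ consist of those with $\phi=\nabla\Phi$ for a convex $\Phi$. Both classes contain games of all dimensions, and $p\in\{1,2\}$ always denotes the class index.

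Fix $N\ge2$, $\nu$ and the network. A pair $(a,b)\in[0,1]^2$ is **achievable** on $\mathcal C_p$ if some schemes satisfy, uniformly over $\mathcal C_p$,
$$\max_i\mathbb E[R_{i,K}]=O(K^a),\qquad \mathbb E[\mathrm{VR}_K+\mathrm{TE}_K]=O(K^b).$$
The term $\mathrm{TE}_K$ prevents players from freely simulating the game at fictitious aggregates. Theorem 2 also covers schemes that do so.

## 3 Algorithm Design and Main Results

### 3.1 Regularized Gradient Steps

The algorithm has a parameter $n=2^S$ and runs through stages $s=-S,\dots,S$. Set
$$n_s=2^{S-|s|},\qquad\lambda_s=n_s^{-p},\qquad \varepsilon_s=\begin{cases}\lambda_s,&s\le0,\\ 2^{-s/4}n^{-p},&s>0,\end{cases}\qquad B_s=\Big\lceil\frac{\nu^2}{n_s\varepsilon_s^2}\Big\rceil .$$
Stage $s$ starts at a profile $w_s$ and uses the operator $A_s=\phi+\nabla Q_s$, where
$$Q_s(x)=\tfrac{\lambda_s}2\|x-w_{-S}\|^2\quad(s\le0),\qquad Q_s(x)=Q_{s-1}(x)+\tfrac{\lambda_s}2\|x-w_s\|^2\quad(s>0).$$

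Let $\eta=1/24$, and let $g_t$ be an estimate of $A_s(y_t)$. For $p=1$ we take the optimistic step
$$y_t=\Pi(u_t-\eta g_{t-1}),\qquad u_{t+1}=\Pi(u_t-\eta g_t).\tag{2}$$
For $p=2$ we put $\alpha=\sqrt{\eta\lambda_s}$ and take the accelerated step
$$\begin{aligned}y_t&=\frac{u_t+\alpha v_t}{1+\alpha},& \tilde v_t&=(1-\alpha)v_t+\alpha y_t,\\ u_{t+1}&=\Pi(y_t-\eta g_t),& v_{t+1}&=\Pi\big(\tilde v_t-\tfrac\eta\alpha g_t\big).\end{aligned}\tag{3}$$
Since $X$ is a product and $Q_s$ is separable, each player computes its own block.

### 3.2 Distributed Learning Algorithm

Let $\tau$ be the least positive integer with $N^2\theta\beta^{\tau-1}\le n^{-3}$. For a fixed network, $\tau=O(\log 2n)$.

---

**Algorithm 1** Distributed Learning with Parameter $n$

*Initialize:* Choose $w_{-S}\in X$.

*For* $s=-S,\dots,S$: set $T=160n_s$ and $y_0=u_1=v_1=w_s$. Obtain $g_0$, perform (2) or (3) for $t=1,\dots,T$, and set $w_{s+1}=u_{T+1}$.

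To obtain $g_t$, the players play $y_t$ for $\tau+B_s$ rounds and do the following.

**Consensus.** Player $i$ sets $z_i=Nh_i(y_{i,t})$. In each of the first $\tau$ rounds it replaces $z_i$ by $\sum_j[W_k]_{ij}z_j$.

**Sampling.** In the other $B_s$ rounds it samples $F_i(y_{i,t},z_i)$. It sets $g_{i,t}$ to the sample mean plus $\nabla_{x_i}Q_s(y_t)$.

*After stage $S$:* Keep playing the last $y_T$, without sampling.

---

### 3.3 Main Results

**Theorem 1.** *Let Assumption 1 hold and let the game belong to $\mathcal C_p$. For every $K$ and $i$, Algorithm 1 satisfies*
$$\mathbb E[R_{i,K}]\le C\big(Kn^{-p}+\nu^2n^p+\tau\log 2n\big),\tag{4}$$
$$\mathbb E[\mathrm{VR}_K+\mathrm{TE}_K]\le C\big(Kn^{-p}+\nu^2n^{p+1/2}+\tau\sqrt n\big).\tag{5}$$
*If $p=1$, then $\mathbb E[\mathrm{LR}_K]$ is at most $N$ times the right side of (4).*

The term $\nu^2n^{p+1/2}$ is an unavoidable price for bringing the cost regret down to order $Kn^{-p}$.

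**Theorem 2.** *Let $N\ge2$, $\nu>0$, and let $n,K$ be positive integers. For every scheme, even a centralized one, there is a game in $\mathcal C_p$ on which*
$$\max_i\mathbb E[R_{i,K}]\ge cKn^{-p}\qquad\text{or}\qquad\mathbb E[\mathrm{VR}_K+\mathrm{TE}_K]\ge c\nu^2n^{p+1/2}.\tag{6}$$
*The game has linear $h_i$ and dimension polynomial in $K,n,1/\nu$. If $p=2$, the term $\mathrm{TE}_K$ can be deleted. If $p=1$, it can be deleted provided $\max_i\mathbb E[R_{i,K}]$ is replaced by $\mathbb E[\mathrm{LR}_K]$.*

The proofs are in Sections 4.2 and 4.3. Together the theorems answer the question of the introduction.

**Corollary 1.** *The achievable pairs are exactly the following.*

| Class | Achievable region | Least $b$ when $a=1/2$ |
|---|---|---|
| Monotone, $\mathcal C_1$ | $a\ge\frac12,\ \ b\ge\frac35,\ \ 3a+2b\ge3$ | $3/4$ |
| Convex potential, $\mathcal C_2$ | $a\ge\frac12,\ \ b\ge\frac59,\ \ 5a+4b\ge5$ | $5/8$ |

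**Proof.** Put $a'=\min\{a,b\}$. The conditions say that $a\ge\frac12$ and $b\ge(1+\frac1{2p})(1-a')$. If they hold, then $a'\ge\frac12$, and Theorem 1 with $n\asymp K^{(1-a')/p}$ achieves $(a,b)$.

Conversely, let $(a,b)$ be achievable. By (1), the cost regret is $O(K^{a'})$. Choose $n$ to be a large constant multiple of $K^{(1-a')/p}$. The first alternative in (6) then fails, and the second gives the condition on $b$.

The condition $a\ge\frac12$ follows from the standard two-point argument. Let one player have cost $\pm\nu x/(4\sqrt K)$ on $[0,1]$, with Gaussian noise of variance $\nu^2$. The two laws of the history have relative entropy at most $1/8$, hence total variation at most $1/4$. So one sign gives regret at least $c\nu\sqrt K$. □

**Remark 1.** In the usual feedback model, a scheme with cost regret $O(\sqrt K)$ on $\mathcal C_1$ cannot also guarantee $\mathbb E[G(x_k)]=o(k^{-1/4})$ uniformly on $\mathcal C_1$. On $\mathcal C_2$ the barrier is $k^{-3/8}$. Strict monotonicity does not help, because adding the known term $\epsilon\|x_i\|^2$ to each cost changes the regrets by only $O(\epsilon K)$.

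## 4 Proof of Main Results

### 4.1 Preliminary Results

On $X$, the operator $A_s$ is $\lambda_s$-strongly monotone, 3-Lipschitz and bounded by 3. Let $x^s$ solve the variational inequality for $A_s$, and let $G_s$ be its gap function. For $p=2$, write $\Psi_s=\Phi+Q_s$.

Put $\gamma_s=n_s\varepsilon_s$. Then $\gamma_s\le1$, and $\gamma_s^2\le\varepsilon_s$ when $p=2$.

By Lemma 1, the consensus step ends with $\sum_i\|z_i-\sigma(y_t)\|\le n^{-3}\le\varepsilon_s$. Hence $\mathrm{TE}_K\le Kn^{-3}$, and the error $\zeta_t=g_t-A_s(y_t)$ satisfies
$$\|\mathbb E_t\zeta_t\|\le\varepsilon_s,\qquad\mathbb E_t\|\zeta_t\|^2\le\varepsilon_s^2+\nu^2/B_s\le2\gamma_s^2/n_s.\tag{7}$$
Here $\mathbb E_t$ conditions on the history before the samples at $y_t$.

Within stage $s$, define for $p=1$
$$D_s(x)=\|x-x^s\|^2,\quad d_t^2=\|u_t-y_t\|^2+\|u_{t+1}-y_t\|^2,\quad V_t=D_s(u_t)+\tfrac14d_{t-1}^2,$$
with $d_0=0$. For $p=2$, define
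$$D_s(x)=\Psi_s(x)-\Psi_s(x^s),\quad d_t=\|u_{t+1}-y_t\|,\quad V_t=D_s(u_t)+\tfrac{\lambda_s}2\|v_t-x^s\|^2.$$
In both cases $V_1\le2D_s(w_s)$.

**Proposition 1.** *For $1\le t\le T$,*
$$\mathbb EV_{t+1}\le\Big(1-\frac1{48n_s}\Big)\mathbb EV_t-\frac12\mathbb Ed_t^2+\frac{C\gamma_s^2}{n_s}.\tag{8}$$

**Proof.** We use the projection inequality: if $u^+=\Pi(u-g)$ and $x\in X$, then
$$2\langle g,u^+-x\rangle\le2\langle u-u^+,u^+-x\rangle=\|u-x\|^2-\|u^+-x\|^2-\|u-u^+\|^2.\tag{9}$$

(i) Let $p=1$. Apply (9) to the two steps of (2), with comparison points $u_{t+1}$ and $x$. Since $\|y_t-u_{t+1}\|\le\eta\|g_t-g_{t-1}\|$, adding gives
$$2\eta\langle g_t,y_t-x\rangle\le\|u_t-x\|^2-\|u_{t+1}-x\|^2-d_t^2+2\eta^2\|g_t-g_{t-1}\|^2.\tag{10}$$
Moreover $\|y_t-y_{t-1}\|^2\le2(d_t^2+d_{t-1}^2)$, so
$$2\eta^2\|g_t-g_{t-1}\|^2\le\tfrac18(d_t^2+d_{t-1}^2)+\|\zeta_t-\zeta_{t-1}\|^2.\tag{11}$$
Strong monotonicity and (7) give
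$$2\mathbb E\langle g_t,y_t-x^s\rangle\ge\lambda_s\mathbb E\|y_t-x^s\|^2-\frac{\varepsilon_s^2}{\lambda_s}\ge\lambda_s\mathbb E\big[\tfrac12D_s(u_t)-d_t^2\big]-\frac{\gamma_s^2}{n_s}.$$
Substituting these bounds into (10) with $x=x^s$ proves (8).

(ii) Let $p=2$. Put
$$P=\max_{x\in X}\Big\{\langle g_t,y_t-x\rangle-\frac1{2\eta}\|y_t-x\|^2\Big\}.$$
The maximum is attained at $u_{t+1}$, so smoothness yields
$$D_s(u_{t+1})\le D_s(y_t)-P-d_t^2+\|\zeta_t\|^2.$$
By (3), $y_t=(1-\alpha)u_t+\alpha\tilde v_t$. Test the maximum at $(1-\alpha)u_t+\alpha v_{t+1}$ and apply (9) to $v_{t+1}$. This gives
$$P\ge\alpha\langle g_t,\tilde v_t-x^s\rangle-\tfrac{\lambda_s}2\big(\|\tilde v_t-x^s\|^2-\|v_{t+1}-x^s\|^2\big).$$
Since $\alpha(\tilde v_t-x^s)=(1-\alpha)(y_t-u_t)+\alpha(y_t-x^s)$, strong convexity gives
$$\alpha\langle A_s(y_t),\tilde v_t-x^s\rangle\ge D_s(y_t)-(1-\alpha)D_s(u_t)+\tfrac{\alpha\lambda_s}2\|y_t-x^s\|^2.$$
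Combine these three inequalities with $\|\tilde v_t-x^s\|^2\le(1-\alpha)\|v_t-x^s\|^2+\alpha\|y_t-x^s\|^2$ to get
$$V_{t+1}\le(1-\alpha)V_t-d_t^2+\|\zeta_t\|^2-\alpha\langle\zeta_t,\tilde v_t-x^s\rangle.$$
Every convex combination of $u_t$ and $v_t$ lies within $\sqrt{2V_t/\lambda_s}$ of $x^s$. By (7), the last term therefore has conditional mean at most $\frac\alpha2V_t+\alpha\gamma_s^2$. As $\alpha=\sqrt\eta/n_s$, (8) follows. □

**Proposition 2.** *In every stage,*
$$\max_{t\le T+1}\mathbb EV_t+\sum_{t=1}^T\mathbb Ed_t^2+\sum_{t=0}^T\mathbb E[G_s(y_t)^2]\le C\gamma_s^2.\tag{12}$$
*For $x=x^s$ and for each $x=y_t$,*
$$\mathbb E\|\nabla Q_s(x)\|\le\varepsilon_s+Cn^{-p}.\tag{13}$$

**Proof.** We first show that $D_s(w_s)\le D_{s-1}(w_s)+\gamma_{s-1}^2$ for $s>-S$.

- If $s\le0$ and $p=1$, then $D_s\le1=\gamma_{s-1}^2$.
- If $s\le0$ and $p=2$, then $0\le Q_{s-1}-Q_s\le\lambda_{s-1}=\gamma_{s-1}^2$.
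- If $s>0$ and $p=1$, adding the variational inequalities of $x^s$ and $x^{s-1}$ gives $\langle x^s-w_s,x^{s-1}-x^s\rangle\ge0$. Hence $\|w_s-x^s\|\le\|w_s-x^{s-1}\|$.
- If $s>0$ and $p=2$, then $\Psi_s\ge\Psi_{s-1}$, with equality at $w_s$.

Iterating (8) for $T=160n_s$ steps gives $\mathbb ED_s(w_{s+1})\le\frac1{12}\mathbb ED_s(w_s)+C\gamma_s^2$. Also $\gamma_{s-1}^2\le6\gamma_s^2$ and $D_{-S}\le3=3\gamma_{-S}^2$. By induction, $\mathbb ED_s(w_s)\le C\gamma_s^2$ for all $s$. The first two terms of (12) are now bounded by iterating and summing (8).

If $u^+=\Pi(u-\eta g_t)$, then (9) implies
$$G_s(y_t)\le3\|y_t-u^+\|+\eta^{-1}\|u-u^+\|+\|\zeta_t\|.$$
Thus $G_s(y_t)\le Cd_t+\|\zeta_t\|$ for $t\ge1$. For $t=0$, take $(u,u^+)=(y_0,y_1)$ if $p=1$, and note that $y_0=y_1$ if $p=2$. With (7), this completes (12).

For $s\le0$, (13) is immediate. By (12), each of $w_s,y_t,w_{s+1}$ is at expected distance at most $C\varepsilon_s/\lambda_s$ from $x^s$. So for $1\le l\le s$,
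$$\mathbb E\|x-w_l\|\le C\sum_{j=l}^s\varepsilon_j/\lambda_j\le C\varepsilon_l/\lambda_l.$$
Therefore $\mathbb E\|\nabla Q_s(x)\|\le\lambda_0+C\sum_{l\ge1}\varepsilon_l\le Cn^{-p}$. □

### 4.2 Proof of Theorem 1

Stage $s$ lasts $K_s=(160n_s+1)(\tau+B_s)\le C(\nu^2\varepsilon_s^{-2}+\tau n_s)$ rounds. We have $G\le G_s+\|\nabla Q_s\|$ and $\gamma_S\le n^{-p}$. By Proposition 2, the profile played after stage $S$ has expected gap at most $Cn^{-p}$. Those rounds contribute at most $CKn^{-p}$ to each regret.

(i) *Variational regret.* By (12) and Cauchy–Schwarz, the expected sum of $G_s$ over the rounds of stage $s$ is at most $CK_s\sqrt{n_s}\,\varepsilon_s$. Together with (13), this gives
$$\mathbb E[\mathrm{VR}_K]\le CKn^{-p}+C\sum_s\big(\nu^2\sqrt{n_s}/\varepsilon_s+\tau\sqrt{n_s}\big).$$
Since $\sqrt{n_s}/\varepsilon_s\le2^{-|s|/4}n^{p+1/2}$ and $\mathrm{TE}_K\le Kn^{-3}$, we obtain (5).

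(ii) *Cost regret.* Regret is subadditive over stages. We claim that stage $s$, even if cut short by the horizon, contributes at most $CK_s\varepsilon_s$, plus $Cn^{-p}$ for each round played.

Let $p=1$. We bound the linearized regret of player $i$, which also proves the statement about $\mathrm{LR}_K$. Write $\phi(y_t)=g_t-\zeta_t-\nabla Q_s(y_t)$. The last term is covered by (13).

Let $t'$ be the last index for which all rounds at $y_{t'}$ are played. Inequality (10) holds in each block separately. Summing it and using (11) and (12),
$$\mathbb E\max_{x_i}\sum_{t=1}^{t'}\langle g_{i,t},y_{i,t}-x_i\rangle\le C\,\mathbb E\|u_1-u_{t'+1}\|+C\gamma_s^2\le C\gamma_s.$$
By (7) and the orthogonality of martingale differences,
$$\mathbb E\max_{x_i}\sum_{t=1}^{t'}\langle\zeta_{i,t},x_i-y_{i,t}\rangle\le\mathbb E\Big\|\sum_{t=1}^{t'}\zeta_t\Big\|+\sum_{t=1}^{t'}\mathbb E\langle\zeta_{i,t},y_{i,0}-y_{i,t}\rangle\le C\gamma_s.$$
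The index $0$ and a possible unfinished index each contribute at most $\mathbb EG_s(y_t)\le C\gamma_s$ per round. Multiplying by $\tau+B_s$ proves the claim.

Let $p=2$. Any unilateral gain at $y_t$ is at most $\Phi(y_t)-\min_X\Phi$. Convexity of $Q_s$ and the bound $\Phi(x^s)-\min_X\Phi\le G(x^s)\le\|\nabla Q_s(x^s)\|$ give
$$\Phi(y_t)-\min_X\Phi\le D_s(y_t)+2\|\nabla Q_s(x^s)\|.$$
Since $\gamma_s^2\le\varepsilon_s$, it suffices to show $\mathbb ED_s(y_t)\le C\gamma_s^2$. This is known for $t\le1$, where $y_t=w_s$.

For $t\ge2$, use convexity, the identity $y_t-u_t=\frac{\alpha}{1+\alpha}(v_t-u_t)$, and (9) for $v_t$ with comparison point $u_t$. They give
$$D_s(y_t)-D_s(u_t)\le\alpha\|v_t-u_t\|\Big(\frac\alpha\eta\|\tilde v_{t-1}-v_t\|+3\|y_t-y_{t-1}\|+\|\zeta_{t-1}\|\Big).$$
Here $\alpha^2\|v_t-u_t\|^2$ and $\alpha^2\|\tilde v_{t-1}-v_t\|^2$ are at most $C(V_{t-1}+V_t)$. Also $\|y_t-y_{t-1}\|\le\alpha\|v_t-u_t\|+d_{t-1}$. By (7), (12) and Cauchy–Schwarz, the right side has mean at most $C\gamma_s^2$. This proves the claim.

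Finally, $\sum_{s\le0}K_s\varepsilon_s\le C(\nu^2n^p+\tau\log2n)$. For $s>0$ we have $K_s\le3K_{s-1}$, and stage $s$ starts only after stage $s-1$ ends. The positive stages that start by round $K$ thus have total length at most $3K$, and they have $\varepsilon_s\le n^{-p}$. This proves (4). □

### 4.3 Proof of Theorem 2

Put $r=n^{1/2-p}$. In the games below, small regret requires discovering at least $n$ hidden coordinates in order. Each discovery costs order $\nu^2/r$ in variational regret.

**Step 1: Three chains.** Let $[t]_r$ be the projection of $t$ onto $[-r,r]$. Define the convex functions
$$H_r(t)=\int_0^t[s]_r\,ds,\qquad \bar H_r(t)=\tfrac12t^2-H_r(t)=\tfrac12\max\{|t|-r,0\}^2.$$
A *chain* is a two-player game on $\mathbb R^M$ with costs $\Gamma_1,\Gamma_2$ and pseudogradient $\psi$, in which player $i$ owns a set $I_i$ of coordinates.

*Chain I* ($p=2$). Let $M=n$ and $u_0=nr$. Player 1 owns all coordinates, $\Gamma_2=0$, and
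$$\Gamma_1(u)=\sum_{j=1}^nH_r(u_{j-1}-u_j).$$

*Chain II* ($p=1$). Let $M=2n$, $u_0=r$ and $u_{M+1}=0$. Player 1 owns the odd coordinates and player 2 the even ones. Set $\Gamma_1=U+\Lambda$ and $\Gamma_2=U-\Lambda$, where
$$\Lambda(u)=\sum_{j\text{ odd}}u_j(u_{j+1}-u_{j-1}),\qquad U(u)=\sum_{j=1}^{M-1}\bar H_{2r}(u_j+u_{j+1})+2\sum_{j=1}^M\bar H_r(u_j).$$

*Chain III* ($p=1$). In Chain II, insert a *key* coordinate $\kappa_j$ between $u_j$ and $u_{j+1}$ for $1\le j<2n$, and give it to the owner of $u_j$. Add $\sum_jH_{2r}(u_j+u_{j+1}-\kappa_j)$ to both costs. Number the $M=4n-1$ coordinates in this interleaved order.

All costs are continuously differentiable and convex in the owner's coordinates. For Chains I and II, let
$$\Delta(u,y)=\sum_{i=1}^2\big[\Gamma_i(u)-\Gamma_i(y_{I_i},u_{-I_i})\big].$$
For Chain III, let $\Delta(u,y)=\langle\psi(u),u-y\rangle$. In all cases $\Delta(u,y)\le\langle\psi(u),u-y\rangle$.

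**Lemma 2.** *For each chain there are $\bar u,y$ of norm at most 4 with the following properties.*

*(a) $\psi$ is monotone and $C$-Lipschitz, and $\psi(\bar u)=0$.*

*(b) If $u$ is supported on the first $j$ coordinates, $0\le j<M$, then $\psi(u)$ is supported on the first $j+1$, and $|\psi_{j+1}(u)|\le4r$.*

*(c) $\Delta(u,\bar u)\ge0$ for all $u$, and $\Delta(u,y)\ge n^{-p}/2$ if the last coordinate of $u$ is zero.*

*(d) In Chain I, and in Chain III when $j+1$ indexes a key, the entry $\psi_{j+1}(u)$ in (b) depends only on the coordinates of its owner.*

**Proof.** *Chain I.* Take $\bar u=y=nr\mathbf 1$. In (b), $\psi_{j+1}(u)=-[u_j]_r$. If $u_n=0$, Jensen's inequality gives $\Gamma_1(u)\ge nH_r(r)=n^{-2}/2$. The other assertions are immediate.

*Chain II.* Here $\psi_j(u)=u_{j+1}-u_{j-1}+\partial_jU(u)$. So $\psi$ is the sum of an affine map with skew-symmetric linear part and the gradient of a convex function. Take $\bar u=(0,r,\dots,0,r)$ and $y=r\mathbf 1$. Since $\nabla U$ vanishes on $[-r,r]^M$, we have $\psi(\bar u)=0$ and $\psi(y)=-re_M$.

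For (b), $\psi(0)=-re_1$, and for $j\ge1$,
$$\psi_{j+1}(u)=-u_j+\bar H_{2r}'(u_j)=-[u_j]_{2r}.$$

For (c), let $y'\in\{\bar u,y\}$. By skew-symmetry, $\Lambda$ contributes $\langle\psi(y'),u-y'\rangle$ to $\Delta(u,y')$. Next, $\bar H_{2r}(u_j+t)\le\bar H_r(u_j)$ whenever $|t|\le r$. The values of $U$ at the two unilateral deviations therefore sum to at most $4\sum_j\bar H_r(u_j)\le2U(u)$, so the contribution of $U$ is nonnegative. Hence $\Delta(u,\bar u)\ge0$ and $\Delta(u,y)\ge r(r-u_M)$, where $r^2=1/n$.

*Chain III.* Extend $\bar u$ and $y$ by $\kappa_j=u_j+u_{j+1}$. Again $\psi(\bar u)=0$ and $\psi(y)=-re_M$, so monotonicity gives (c).

If everything after $u_j$ vanishes, the entry of $\psi$ at $\kappa_j$ is $-[u_j]_{2r}$, and the entry at $u_{j+1}$ is $-[u_j]_{2r}+[u_j]_{2r}=0$. If everything after $\kappa_j$ vanishes, the entry at $u_{j+1}$ is $-[u_j]_{2r}+[u_j-\kappa_j]_{2r}$. All later entries are zero in both cases. This proves (b) and (d). □

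**Step 2: Hiding a chain in an aggregative game.** We choose a small $\delta>0$ and then a large integer $L$ below. Let $m=ML$, let $X_1=X_2$ be the ball of radius 5 in $\mathbb R^m$, and let $h_i(x_i)=x_i$. Further players have strategy set $\{0\}$, zero cost and zero samples.

Split the $m$ coordinates into $M$ blocks of size $L$. Draw a position $\pi_j$ uniformly from block $j$, independently over $j$. Define $u(x)\in\mathbb R^M$ by $u_j(x)=[x_i]_{\pi_j}$ for $j\in I_i$.

Let $\chi:\mathbb R^m\to\mathbb R^m$ be a smooth radial cutoff that is $C$-Lipschitz, is bounded by 6, and equals the identity on the ball of radius 5. Set
$$u^1=u\big(x_1,\chi(z-x_1)\big),\qquad u^2=u\big(\chi(z-x_2),x_2\big),\qquad f_i(x_i,z)=\Gamma_i(u^i).$$
Then $J_i(x)=\Gamma_i(u(x))$. The derivatives of $\chi$ cancel in $F_i$, so
$$F_i(x_i,z)=\sum_{j\in I_i}\psi_j(u^i)e_{\pi_j}.$$
The vectors $u^i$ and $u(x)$ agree on $I_i$, and $\|u^i-u(x)\|\le C\|z-\sigma(x)\|$.

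Assumption 2 holds with absolute constants in place of 1. Rescaling by absolute factors restores the normalization without increasing the noise, and it changes only $c$ in (6).

Let $\bar x$ carry the entries of $\bar u$ at the hidden positions and be zero elsewhere. The unit ball around $\bar x$ lies in $X$, and $\langle\phi(x),x-\bar x\rangle\ge0$. Therefore
$$G(x)\ge\|\phi(x)\|=\|\psi(u(x))\|.\tag{14}$$

**Step 3: The oracle.** A hat denotes replacing all entries of modulus at most $\delta$ by zero. To answer player $i$, start from the vector $\psi(\hat u^i)$. Let $j$ be one more than the last index in the support of $\hat u^i$, with $j=1$ if $\hat u^i=0$.

1. If $j\in I_i$ and $\psi_j(\hat u^i)\ne0$, toss a *coin for $j$* with success probability $\rho=\min\{1,4\psi_j(\hat u^i)^2/\nu^2\}$. Multiply entry $j$ by $1/\rho$ on success and by zero on failure.
2. Independently, with probability $1/(16K)$, add the *correction* $16K(\psi(u^i)-\psi(\hat u^i))$.
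3. Return the entries indexed by $I_i$, placed at their hidden positions.

The answer is unbiased. Its variance is at most $\nu^2/4+CKM\delta^2$, which is at most $\nu^2/2$ for small $\delta$. Thus Assumption 3 holds.

**Step 4: Positions cannot be guessed.** Define levels by $\ell_1=0$ and as follows. If a coin for $\ell_k+1$ succeeds in round $k$, then $\ell_{k+1}=\ell_k+1$. Otherwise $\ell_{k+1}=\ell_k$.

Call round $k$ *regular* if $u(x_k)$ and the queried vectors $u^1,u^2$ have no entry of modulus above $\delta$ beyond index $\ell_k$. Let $\Omega$ be the event that all $K$ rounds are regular and no correction occurs. We show that $\mathbb P(\Omega)\ge3/4$.

Generate the coins and corrections from uniform random variables. Fix these variables and the internal randomness of the scheme. In a regular round without correction, the queries and $\pi_1,\dots,\pi_{\ell_k}$ determine $\ell_{k+1}$. By Lemma 2(b), the queries and $\pi_1,\dots,\pi_{\ell_{k+1}}$ determine the answers.

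Now fix $k$, $\ell<M$ and $\pi_1,\dots,\pi_\ell$. Consider the choices of the remaining positions for which $\ell_k=\ell$ and all earlier rounds are regular and without correction. By induction over the rounds, all these choices produce the same plays and queries in round $k$.

The four vectors $x_{i,k}$ and $\chi(z_{i,k}-x_{i,k})$, $i=1,2$, have altogether at most $144/\delta^2$ entries of modulus above $\delta$. The remaining positions hit one of these entries with probability at most $144/(\delta^2L)$. Summing over $k$ and $\ell$ and adding the probability of a correction gives
$$\mathbb P(\Omega^c)\le\frac{144KM}{\delta^2L}+\frac18\le\frac14$$
for large $L$.

**Step 5: The price of a discovery.** Consider a regular round with $\ell_k<M$. The last entry of $u(x_k)$ has modulus at most $\delta$, and $\Delta(\cdot,y)$ is $C$-Lipschitz in that entry on $u(X)$. For small $\delta$, Lemma 2(c) gives
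$$G(x_k)\ge\Delta(u(x_k),y)\ge n^{-p}/4.\tag{15}$$

Call every index *charged* in Chains I and II, and call the keys charged in Chain III. Each chain has at least $n$ charged indices. Put $\iota=1$ for Chain II and $\iota=0$ otherwise.

Suppose that $j=\ell_k+1$ is charged and that its owner $i$ draws a sample. Then
$$|\psi_j(\hat u^i)|\le\|\psi(u(x_k))\|+C\delta\sqrt M+C\iota\|z_{i,k}-\sigma(x_k)\|.$$
For Chain II this is Lipschitz continuity. For the other chains, Lemma 2(d) first gives $\psi_j(\hat u^i)=\psi_j(\hat u(x_k))$, and Lipschitz continuity then applies.

Choose $\delta$ so that also $C\delta\sqrt M\le n^{-p}/4$. All our requirements can be met with $1/\delta$ and $L$ polynomial in $K,n,1/\nu$. By Lemma 2(b), $\rho\le16r|\psi_j(\hat u^i)|/\nu^2$. So by (14) and (15), the conditional probability that the level increases is at most
$$Cr\nu^{-2}\big(G(x_k)+\iota\|z_{i,k}-\sigma(x_k)\|\big).$$
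Reaching level $M$ on $\Omega$ requires at least $n$ such increases. Consequently
$$n\,\mathbb P(\Omega,\ \ell_{K+1}=M)\le Cr\nu^{-2}\,\mathbb E[\mathrm{VR}_K+\iota\mathrm{TE}_K].\tag{16}$$

Suppose that for every choice of positions,
$$\mathbb E[\mathrm{VR}_K+\iota\mathrm{TE}_K]<c\nu^2n/r=c\nu^2n^{p+1/2}.$$
For small $c$, the probability in (16) is at most $1/4$. Hence, with probability at least $1/2$, (15) holds in all $K$ rounds.

In Chains I and II, $R_{1,K}+R_{2,K}$ is at least both $\sum_k\Delta(u(x_k),y)$ and $\sum_k\Delta(u(x_k),\bar u)$. The second sum is always nonnegative. Therefore $\mathbb E[R_{1,K}+R_{2,K}]\ge Kn^{-p}/8$, and this holds for some fixed choice of positions. In Chain III the same argument applies to $\mathrm{LR}_K$.

Chain II proves (6) for $p=1$. Chain I proves it for $p=2$ without $\mathrm{TE}_K$, and Chain III proves the last assertion of the theorem. □

## 5 Examples

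**Example 1** (Nash–Cournot competition). Let $h_i(x_i)=E_ix_i$ and
$$J_i(x)=c_i(x_i)-\langle d-P\sigma(x),E_ix_i\rangle,$$
where $c_i$ is a smooth convex production cost and $P$ is a nonnegative diagonal matrix of price slopes. This includes the example of [1]. The game has the convex potential
$$\Phi(x)=\sum_i\Big[c_i(x_i)-\langle d,E_ix_i\rangle+\tfrac12\langle E_ix_i,PE_ix_i\rangle\Big]+\tfrac12\langle\sigma(x),P\sigma(x)\rangle.$$
After normalization, $n\asymp K^{1/4}$ gives cost regret $O(\sqrt K)$ and variational regret $O(K^{5/8})$. The choice $n\asymp K^{2/9}$ makes both $O(K^{5/9})$. Neither bound needs a lower bound on the price slopes.

**Example 2** (Mirror descent can have linear variational regret). Let $N=2$, $X_i=[-1,1]$ and $h_i(x_i)=x_i$, with
$$f_1=x_1(\sigma-x_1),\qquad f_2=-x_2(\sigma-x_2).$$
Take $W_k=\frac12\mathbf 1\mathbf 1^T$ and no noise. Assumptions 1–4 of [1] hold, $\phi(x)=(x_2,-x_1)$, and $G(x)=|x_1|+|x_2|$.

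With Euclidean regularizers, the algorithm of [1] tracks the aggregate exactly and becomes $x_{k+1}=\Pi(x_k-\alpha_k\phi(x_k))$. Since $\phi(x)\perp x$, the unprojected step does not decrease the norm. The projection either does nothing or lands on the boundary of the square. Hence $G(x_k)\ge\min\{1,\|x_0\|\}$ for all $k$ and all steplengths, and the variational regret is linear from every nonzero starting point $x_0$.

## 6 Conclusions

Under noisy gradient feedback, the cost regret and the variational regret cannot be minimized together. We have determined their exact dimension-free trade-off for monotone games and for convex potential games, and it can be attained over time-varying networks.

The upper bounds assume that all players follow the algorithm. The lower bounds use state-dependent noise and a dimension that grows with the horizon. We have not determined the trade-off for state-independent noise, or for monotone games whose strategies are high-dimensional but whose aggregate has bounded dimension.
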